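# On the Stabilizing Horizon at the Boundary Between Minimum-Phase and Non-Minimum-Phase Outputs

Claude

*Autonomous unpublished manuscript*

**Abstract.** When receding horizon control or value iteration is run with the cost $|y|^2+\epsilon|u|^2$ and $\epsilon$ is small, the horizon needed for stability depends on the zero dynamics of $y$. For strict feedback systems with linear growth, Westenbroek et al. showed that every fixed horizon eventually succeeds in the exponentially minimum-phase case and eventually fails in the exponentially non-minimum-phase case. We study the boundary between these cases, with the sampling interval fixed. If the linearization is stabilizable and detectable and has no zeros in the open right half-plane, then for small $\epsilon$ every horizon $T\ge C\epsilon^{-1/4}$ is locally stabilizing. A bounded horizon suffices when the imaginary zeros are semisimple. The exponent $1/4$ is optimal: we construct a system with globally asymptotically stable zero dynamics on which every horizon up to $c_0\epsilon^{-1/4}$ fails. In the opposite direction, the frictionless flexible link manipulator, the non-minimum-phase system in the experiments of Westenbroek et al., is globally exponentially stabilized by one fixed horizon for all small $\epsilon$.

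## I. Introduction

Receding horizon control (RHC) and value iteration (VI) obtain stabilizing controllers by looking a finite time ahead, and their computational cost grows with that horizon. Westenbroek et al. [1] asked how the required horizon depends on the outputs that the designer penalizes and on the input weight $\epsilon$. If the outputs are exponentially minimum-phase (MP), any fixed horizon is stabilizing once $\epsilon$ is small [1, Thm. 2]. If they are exponentially non-minimum-phase (NMP), the required horizon diverges as $\epsilon\to0$ [1, Lemma 3].

In this paper we ask how much of this separation survives without the word "exponentially". The question arises within [1] itself. Its experiments illustrate the NMP case with a frictionless manipulator whose zero dynamics conserve energy, so neither result applies to it.

Two lines of work bear on the question. The first bounds the horizon by comparing the infinite horizon cost with a detectability certificate [2]–[4]. The estimates of [3] are tight for the information they use, and [4] treats output costs for MP systems. Section III-A shows that the ratio governing such bounds is at least of order $\epsilon^{-1/2}$ when there is a simple zero on the imaginary axis. The recent worst-case analysis of finite horizon regulators in [5] concerns transients and sensitivity.

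The second line is cheap control, which describes the infinite horizon problem as $\epsilon\to0$ [6]–[8]. We borrow its fast-slow decomposition, together with the Hamiltonian dichotomy of [9] and a scaling of Jordan chains familiar from low gain design [10]. Systems with merely stable zero dynamics are the weakly minimum-phase systems of [11]. We know of no earlier sharp horizon bounds for them.

We prove three results, each for a fixed sampling interval and small $\epsilon$.

1. If the linearization is stabilizable and detectable and has no zeros in the open right half-plane, a horizon of order $\epsilon^{-1/4}$ is locally stabilizing. A bounded horizon is enough if the imaginary zeros are semisimple.
2. There is an MP system on which every horizon below a constant times $\epsilon^{-1/4}$ fails.
3. The NMP manipulator of [1] is globally stabilized by a horizon independent of $\epsilon$.

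These results do not contradict the theorems of [1]. They show that the exponential hypothesis cannot be dropped on either side, and they give the exact worst-case order of the local horizon when it is dropped on the MP side.

## II. Normal Forms, Receding Horizon Control, and Linearization

### A. Systems and Costs

We consider systems in the strict feedback form
$$y^{(r)}=b(x)+A(x)u,\qquad \dot\eta=f_0(\eta)+g_0(\eta)y, \tag{1}$$
where $u,y\in\mathbb R^q$, $\xi=(y,\dots,y^{(r-1)})$ and $x=(\xi,\eta)$. The following is the setting of [1, Assumptions 3–6].

**Assumption 1.** The maps $b,A,f_0,g_0$ are twice continuously differentiable. The matrices $A$, $A^{-1}$ and $g_0$ are bounded, $|b(x)|\le C|x|$, and $|f_0(\eta)|\le C|\eta|$.

As in [1], the system is MP if the zero dynamics $\dot\eta=f_0(\eta)$ are asymptotically stable, and NMP otherwise.

Fix a sampling interval $\Delta>0$ and a horizon $T\ge\Delta$. RHC minimizes
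$$\int_0^T |y(t)|^2+\epsilon|u(t)|^2\,dt \tag{2}$$
from the current state, applies the minimizer for time $\Delta$, and repeats. If minimizers are not unique, our statements hold for every selection. Running $k$ steps of VI from the zero function gives the RHC law with $T=k\Delta$ [1, Sec. II-C].

### B. Linearization

The linearization of (1) at the origin can be written as
$$u=\sum_{j=0}^rD_jy^{(j)}+c\eta,\qquad \dot\eta=Z\eta+gy, \tag{3}$$
with $D_r$ invertible. Its zeros are the eigenvalues of $Z$.

**Assumption 2.** The matrix $Z$ has no eigenvalue with positive real part, $(Z,g)$ is stabilizable, and $(c,Z)$ is detectable.

The first condition holds for every MP system. The other two hold whenever (3) is stabilizable and detectable, by the Hautus test.

Let $M$ be the linear map $x(0)\mapsto x(\Delta)$ obtained by minimizing (2) subject to (3).

**Lemma 1.** *Let Assumption 1 hold, and fix $\epsilon$, $T$ and $\Delta$. Then minimizers of (2) exist, and their trajectories satisfy $\sup_t|x(t)|\le C|x(0)|$. Under RHC the origin of (1) is locally exponentially stable if $M$ has spectral radius less than one, and unstable if the spectral radius exceeds one.*

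All proofs are in the Appendix.

## III. The Computational Cost of Zeros on the Imaginary Axis

### A. Stability Results

**Theorem 1.** *Let Assumptions 1 and 2 hold, and fix $\Delta>0$. There exist $C,\bar\epsilon>0$ such that, for each $\epsilon\in(0,\bar\epsilon]$, RHC is locally exponentially stabilizing*

*(a) for every $T\ge C\epsilon^{-1/4}$;*

*(b) for every $T\ge C$, if the eigenvalues of $Z$ on the imaginary axis are semisimple.*

*If the system is linear, the stability is global.*

A Jordan chain of length $m$ on the imaginary axis is regulated on the time scale $\epsilon^{-1/(2m)}$. Both horizons in Theorem 1 are therefore far shorter than the time $\epsilon^{-1/2}$ needed to regulate a simple zero.

This is why general horizon bounds do not give the theorem. The bound of [1, Thm. 1] is at least $\bar\alpha_V/K_W$, where the infinite horizon cost satisfies $V_\infty\le\bar\alpha_V\sigma$ and a storage function satisfies $\dot W\le-K_W\sigma+|y|^2+\epsilon|u|^2$. The analogous ratio governs [3, Thm. 3].

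To estimate the ratio, take a linear system satisfying Assumption 2 with a simple imaginary zero, and fix a nonzero periodic or constant motion of that mode with $y=0$. Averaging along it gives $K_W\langle\sigma\rangle=O(\epsilon)$. Let $l$ be the left eigenvector of the mode. By detectability, an optimal trajectory starting on this motion satisfies
$$|l\eta(0)|^2\le C\|\eta\|_{L^2}\|y\|_{L^2}\le C\big(1+\sqrt{V_\infty/\epsilon}\big)\sqrt{V_\infty}.$$
Hence $V_\infty$ is at least of order $\sqrt\epsilon$ there, and $\bar\alpha_V/K_W$ is at least of order $\epsilon^{-1/2}$ for every choice of $\sigma$ and $W$.

### B. Instability Results for an MP System

We first describe the mechanism informally, for one input. Let $h(t)=ce^{Zt}g$. To leading order, RHC moves a simple zero $i\omega$ with residue $a$ by
$$-\epsilon a\int_0^Th(t)e^{i\omega t}dt .$$
The mode's own term in $h$ contributes the damping $-\epsilon|a|^2T$, which explains Theorem 1(b). A double zero at the origin adds a term $t$ to $h$. Its contribution is also of order $\epsilon T$, but its sign oscillates with $T$. The effect persists until the controller reacts strongly to the double zero, which requires $\epsilon T^4$ to be of order one. With several oscillators, we can arrange that every horizon pumps energy into at least one of them.

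Let $\chi(z)=z|z|^2/(1+|z|^2)$. Put $(\omega_0,a_0)=(1/21,-1)$ and $(\omega_j,a_j)=(j,-ij)$ for $j=1,\dots,4$. For parameters $\delta>0$ and $\nu\ge0$, consider
$$\begin{aligned}
\delta\dot y&=u-\eta_1-2\delta\textstyle\sum_{j=0}^4\operatorname{Re}(a_j\zeta_j),\\
\dot\eta_1&=\eta_2,\qquad \dot\eta_2=-\nu\chi(\eta_1)-\nu\chi(\eta_2)+y,\\
\dot\zeta_j&=i\omega_j\zeta_j-\nu\chi(\zeta_j)+y,\qquad j=0,\dots,4,
\end{aligned} \tag{4}$$
where $y,\eta_1,\eta_2\in\mathbb R$ and $\zeta_j\in\mathbb C$. This is a smooth, globally Lipschitz system of real dimension 13. It satisfies Assumptions 1 and 2, and it is linear when $\nu=0$.

For $\nu>0$ its zero dynamics are globally asymptotically stable. This follows from LaSalle's principle applied to
$$\nu\int_0^{\eta_1}\chi(s)\,ds+\tfrac12\eta_2^2+\tfrac12\sum_j|\zeta_j|^2 .$$

**Theorem 2.** *Let $\Delta=1$. There exist $\delta,c_0,\bar\epsilon>0$ such that, for every $\nu\ge0$, every $\epsilon\in(0,\bar\epsilon]$ and every $T\in[\Delta,c_0\epsilon^{-1/4}]$, the origin of (4) is unstable under RHC.*

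Rescaling time gives an example for any other $\Delta$. The system is not hard to stabilize by other means: its linearization is controllable, so for small $\nu$ a linear feedback stabilizes it globally and exponentially.

### C. Value Iteration and Scope

For a fixed time step, Theorem 1 shows that VI is locally stabilizing after $O(\epsilon^{-1/4})$ iterations, and at all later iterations, on every MP system satisfying our assumptions. Theorem 2 gives one fixed MP system on which none of the first $\lfloor c_0\epsilon^{-1/4}\rfloor$ iterations is stabilizing. The worst-case exponent is thus $1/4$, whether one counts to the first success or to the last failure.

The constants depend on the system and on $\Delta$. For nonlinear systems, the neighborhood in Theorem 1 may depend on $\epsilon$ and $T$. We do not claim that every system with a repeated imaginary zero attains the exponent.

## IV. The Flexible Link Manipulator

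The frictionless manipulator of [1, Sec. V], with link angle $\theta$ and with the motor angle $y$ as output, is
$$\ddot\theta=\sin\theta+K(y-\theta),\qquad \ddot y=K(\theta-y)+u,\qquad K>1. \tag{5}$$
Here $\eta=(\theta,\dot\theta)$. The zero dynamics conserve the energy
$$E=\tfrac12\dot\theta^2+U(\theta),\qquad U(\theta)=\tfrac12K\theta^2+\cos\theta-1,$$
so the system is NMP.

Theorem 1(b) applies near the origin. A global result needs more, because the period of the zero dynamics depends on the amplitude. Changing the energy therefore shifts the phase at the end of the horizon by an amount proportional to $T$, and this effect has the same order as the damping. The next lemma shows that the damping dominates at every amplitude.

**Lemma 2.** *Let $Q_S(\eta)=\int_0^S\theta(t)^2dt$, evaluated along the zero dynamics from $\eta=(\theta,\dot\theta)$. There exist $\beta,C>0$, depending only on $K$, such that for all $S\ge0$ and all $\eta$,*
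$$\dot\theta\,\frac{\partial Q_S}{\partial\dot\theta}(\eta)\ge\beta S\dot\theta^2-C|\eta|^2 .$$

**Theorem 3.** *Fix $K>1$ and $\Delta>0$. There exists $\bar T$ with the following property. For each $T\ge\bar T$ there exists $\bar\epsilon>0$ such that RHC renders (5) globally exponentially stable for every $\epsilon\in(0,\bar\epsilon]$.*

The difficulty that [1] observed when applying reinforcement learning to this output therefore does not reflect a stabilizing horizon that diverges as $\epsilon\to0$. Theorem 3 makes no claim about sample complexity, and the decay rate it provides is only of order $\epsilon$.

## V. Conclusion

At the boundary between MP and NMP outputs, asymptotic stability of the zero dynamics does not decide whether the stabilizing horizon stays bounded. An NMP system can have a bounded global horizon, while an MP system can require a horizon of order $\epsilon^{-1/4}$. Under Assumptions 1 and 2, no larger order is needed for local stability. It remains open which other conservative zero dynamics admit a bounded global horizon.

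## Appendix

Symbols introduced in a subsection are local to it, and $C$ may change from line to line.

### A. Proof of Lemma 1

Write (1) as $\dot x=F(x)+G(x)u$. The input $u=0$ costs at most $C|x(0)|^2$. Any input that does at least as well has $\|u\|_{L^2}\le C|x(0)|$, and Gronwall's inequality gives $\sup|x|\le C|x(0)|$. Weak compactness in $L^2$ yields a minimizer.

A minimizer satisfies $u=-\epsilon^{-1}G(x)^\top p$, where $p$ is the costate and $p(T)=0$. For $|x(0)|\le1$, the adjoint equation gives $\sup|p|\le C|x(0)|$. Thus $(x,p)$ solves the optimality system of (3) with a forcing term of size $O(|x(0)|^2)$. That linear boundary value problem is uniquely solvable, by strict convexity. Hence
$$x(\Delta)=Mx(0)+O(|x(0)|^2).$$
The usual quadratic Lyapunov and Chetaev functions for $M$ give both conclusions. They use only the bound on the remainder, so the selection of minimizers is irrelevant. ∎

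### B. Proof of Theorem 1

We show that $M$ has spectral radius less than one. We work over $\mathbb C$, with $*$ denoting the conjugate transpose. Constants are independent of $\epsilon$ and $T$.

Varying $y$ in (2) and integrating by parts shows that optimal trajectories satisfy (3) together with
$$\dot p=-Z^*p-\epsilon c^*u,\qquad y=-g^*p-\epsilon\sum_{j=0}^r(-1)^jD_j^*u^{(j)}, \tag{6}$$
where $p(T)=0$ and $u^{(j)}(T)=0$ for $j<r$. Put $\kappa=\epsilon^{1/(2r)}$. We first remove the boundary layers.

**Lemma 3.** *Let $T\ge2\Delta$ and let $\epsilon$ be small. Suppose that $M$ has an eigenvalue $\mu$ with $|\mu|\ge1$. Then there is a nonzero pair $(\eta,p)$ on $[0,T]$ such that*
$$\begin{aligned}\dot\eta&=Z\eta-gg^*p+O(\epsilon)(|\eta|+|p|),\\ \dot p&=-Z^*p-\epsilon c^*c\eta+O(\epsilon)(\epsilon|\eta|+|p|),\end{aligned} \tag{7}$$
*and, with $R_0=\sup_{[0,T]}(|\eta|+|p|)$,*
$$|p(T)|\le C\epsilon R_0,\qquad |\eta(0)-\mu^{-1}\eta(\Delta)|\le C\kappa|p(0)|+C\epsilon R_0 . \tag{8}$$

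*Proof. Slow solutions.* Put $z=(\eta,p/\epsilon)$, and seek solutions of (3) and (6) with $y=\epsilon Yz$ and $u=Uz$ for constant matrices $Y,U$. Then $\dot z=Hz$, where
$$H=\begin{bmatrix}Z&0\\0&-Z^*\end{bmatrix}+\begin{bmatrix}\epsilon gY\\-c^*U\end{bmatrix},$$
and we need
$$U=[c\ \ 0]+\epsilon\sum_jD_jYH^j,\qquad Y=-[0\ \ g^*]-\sum_jD_j^*U(-H)^j .$$
At $\epsilon=0$ these equations determine $U$ and then $Y$, and their Jacobian is block triangular with identity diagonal. The implicit function theorem gives a solution analytic in $\epsilon$.

Since $UH^j=[cZ^j\ \ 0]+O(\epsilon)$, the resulting slow solutions satisfy
$$y=-g^*p+O(\epsilon)(|\eta|+|p|),$$
$$y^{(j)}=O(\epsilon|\eta|+|p|),\qquad u^{(j)}=cZ^j\eta+O(\epsilon|\eta|+|p|).$$
In particular they satisfy (7).

*Fast solutions.* Use the time $t/\kappa$ and the state $(\tilde y,\tilde u,\eta,p)$, where $\tilde y=(\kappa^jy^{(j)})_{j<r}$ and $\tilde u=(\sqrt\epsilon\,\kappa^ju^{(j)})_{j<r}$. As $\epsilon\to0$, the system matrix converges to a block triangular matrix. Its rows for $(\eta,p)$ vanish, and its other diagonal block represents
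$$D_r\tilde y_0^{(r)}=\tilde u_0,\qquad (-1)^rD_r^*\tilde u_0^{(r)}=-\tilde y_0 .$$
This block has $rq$ eigenvalues in each open half-plane. If one of its solutions decays on a half-line and has $\tilde y=0$ or $\tilde u=0$ at the endpoint, integration by parts gives $\int(|\tilde y_0|^2+|\tilde u_0|^2)=0$.

By continuity of spectral subspaces and a dimension count, every solution of (3) and (6) is therefore the sum of three parts:

- a slow solution;
- an initial layer, determined by its value $a$ of $\tilde y(0)$ and bounded by $C|a|e^{-t/(C\kappa)}$;
- a terminal layer, determined by its value $b$ of $\tilde u(T)$ and bounded by $C|b|e^{-(T-t)/(C\kappa)}$.

Integrating the equations for $\eta$ and $p$ from infinity improves two of these bounds. The initial layer has $|\eta|\le C\kappa|a|$, and the terminal layer has $|p|\le C\kappa\sqrt\epsilon|b|$.

*Boundary conditions.* Decompose the optimal trajectory of an eigenvector, and let $(\eta,p)$ be its slow part. Put $d=e^{-\Delta/(C\kappa)}$, which is smaller than every power of $\epsilon$. The conditions $\tilde u(T)=0$ and $\tilde y(0)=\mu^{-1}\tilde y(\Delta)$ on the full solution give
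$$|b|\le C\sqrt\epsilon R_0+Cd|a|,\qquad |a|\le C(|p(0)|+\epsilon R_0)+Cd(|a|+|b|).$$
Hence $|b|\le C\sqrt\epsilon R_0$ and $|a|\le C(|p(0)|+\epsilon R_0)$. In particular $R_0>0$, since otherwise the eigenvector vanishes. The remaining conditions on the full solution, $p(T)=0$ and $\eta(0)=\mu^{-1}\eta(\Delta)$, give (8). ∎

We also need a standard dichotomy estimate; compare [9].

**Lemma 4.** *Let $(F,B)$ be controllable and $(\Gamma,F)$ observable. Let $\Pi$ be the stabilizing solution of the associated algebraic Riccati equation, and put*
$$H=\begin{bmatrix}F&-BB^*\\-\Gamma^*\Gamma&-F^*\end{bmatrix}.$$
*There exist $\beta,C>0$ such that, for all $S>0$, every solution $w=(X,P)$ of $w'=Hw+f$ on $[0,S]$ satisfies*
$$|w(s)|\le C\Big(e^{-2\beta s}|X(0)|+e^{-2\beta(S-s)}|P(S)|+\int_0^Se^{-2\beta|s-\sigma|}|f(\sigma)|\,d\sigma\Big), \tag{9}$$
$$|P(0)-\Pi X(0)|\le C\Big(e^{-2\beta S}(|X(0)|+|P(S)|)+\int_0^Se^{-2\beta\sigma}|f(\sigma)|\,d\sigma\Big). \tag{10}$$

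*Proof.* The matrix $H$ is hyperbolic. Its stable subspace is the graph of $\Pi$, and its unstable subspace is the graph of a negative definite matrix. Subtract from $w$ the convolution of $f$ with the exponentially decaying Green's function of $H$.

What remains is a stable solution, parametrized by its value of $X$ at $0$, plus an unstable solution, parametrized by its value of $P$ at $S$. The map from these parameters to the boundary data tends to the identity exponentially as $S\to\infty$. It is invertible for every $S\ge0$ by strict convexity, so its inverse is bounded on bounded intervals. This gives (9). It also gives (10), because the stable solution does not contribute to $P-\Pi X$. ∎

**Step 1: normal form.** Write $Z=Z_0\oplus\bigoplus_a(i\omega_aI+J_a)$. Here $Z_0$ is Hurwitz, and block $a$ collects all Jordan chains of length $m_a$ at $i\omega_a$. Thus $\eta_a=(\eta_{a,1},\dots,\eta_{a,m_a})$ and $(J_a\eta_a)_j=\eta_{a,j+1}$. Call the block *short* if $m_a=1$ and *long* otherwise.

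Let $c_a$ denote the columns of $c$ that multiply $\eta_{a,1}$, and $g_a$ the rows of $g$ that drive $\eta_{a,m_a}$. By the Hautus test, the columns of all the $c_a$ at a given frequency are independent, and so are the rows of the $g_a$. We may arrange that
$$c_a^*c_b=0,\qquad g_ag_b^*=0\qquad\text{if }\omega_a=\omega_b,\ a\ne b. \tag{11}$$
To see this, let $m_a<m_b$ and consider, for $j\le m_a$, the substitutions
$$\eta_{b,j}\mapsto\eta_{b,j}+L_1\eta_{a,j},\qquad \eta_{a,j}\mapsto\eta_{a,j}+L_2\eta_{b,j+m_b-m_a}.$$
Both commute with $Z$. The first adds an arbitrary multiple of $c_b$ to $c_a$, and the second adds an arbitrary multiple of $g_b$ to $g_a$. Each leaves the remaining matrices in (11) unchanged, so Gram–Schmidt orthogonalization gives (11).

Next substitute $\eta=\hat\eta+S_1\hat p$ and $p=\hat p+\epsilon S_2\hat\eta$. This preserves the form of (7), with $gg^*$ and $c^*c$ replaced by
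$$G=gg^*-ZS_1-S_1Z^*,\qquad Q=c^*c+Z^*S_2+S_2Z .$$
By Sylvester's theorem we can remove every block of $G$ and $Q$ that involves $Z_0$ or two different frequencies.

We can also remove the blocks coupling a short $a$ to a long $b$ at the same frequency. Indeed, the range of $S\mapsto SJ_b^*$ consists of the matrices whose last block column vanishes, and the range of $S\mapsto SJ_b$ of those whose first block column vanishes. These conditions hold by (11). We leave all other blocks unchanged.

**Step 2: scaling.** Suppose the theorem is false. Then there is a sequence with $\epsilon\to0$ and $T\to\infty$ along which $M$ has an eigenvalue with $|\mu|\ge1$. If there is a long block, we may also take $T\epsilon^{1/4}\to\infty$. Let $(\eta,p)$ be given by Lemma 3, and define
$$\tau_a=\epsilon^{-1/(2m_a)},\qquad X_{a,j}=\tau_a^{j-1}\hat\eta_{a,j},\qquad P_{a,j}=\frac{\hat p_{a,j}}{\epsilon\tau_a^j}.$$
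For the Hurwitz block put $X_0=\hat\eta_0$, $P_0=\hat p_0/\sqrt\epsilon$, $\tau_0=1$ and $\omega_0=0$. Write $w_a=(X_a,P_a)$, and let the subscript $\ell$ collect all long blocks. Then
$$\tau_a(\dot w_a-i\omega_aw_a)=H_aw_a+f_a . \tag{12}$$
Here $H_a$ is the matrix of Lemma 4 with $F=J_a$, $B=e_{m_a}\otimes g_a$ and $\Gamma=e_1^\top\otimes c_a$. The matrix $H_0=\operatorname{diag}(Z_0,-Z_0^*)$ also satisfies (9). We use one $\beta$ for all blocks.

The error terms in (7) contribute $O(\sqrt\epsilon)|w|$ to $f_a$. An entry of $G$ in position $((a,j),(b,k))$ enters (12) with the factor $\tau_a^{j-m_a}\tau_b^{k-m_b}$, and the same entry of $Q$ enters with the factor $\tau_a^{1-j}\tau_b^{1-k}$. The entries whose factors do not tend to zero either belong to $H_a$ or vanish by (11). Hence
$$|f_a|\le\begin{cases}o(1)|w_\ell|+C\sqrt\epsilon|w|,& a\text{ long},\\ C\sqrt\epsilon|w|,&\text{otherwise.}\end{cases}$$

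With $k_a(t)=\tau_a^{-1}e^{-2\beta|t|/\tau_a}$, estimate (9) gives
$$|w_a(t)|\le C\big(|X_a(0)|+e^{-2\beta(T-t)/\tau_a}|P_a(T)|+(k_a*|f_a|)(t)\big). \tag{13}$$
By (8), $|P_a(T)|\le C\|w\|_\infty/\tau_a$ for $a\neq0$, and $|P_0(T)|\le C\sqrt\epsilon\|w\|_\infty$. Taking suprema in (13) and absorbing the small terms yields
$$R_0+\|w\|_\infty\le CR,\qquad R:=|X(0)|>0 .$$

Let $L=\min(T,\epsilon^{-1/2})$. Define $\Xi_a=\sqrt\epsilon X_a(0)$ for long blocks and $\Xi_a=\epsilon LX_a(0)$ for the others, and put $N=\sum_a|\Xi_a|$. Since $N\ge\epsilon LR>0$, we have
$$\epsilon R=o(N),\qquad\text{and}\qquad \frac{\sqrt\epsilon R}{T}\le\frac{N}{\sqrt\epsilon LT}=o(N)\ \text{ if there is a long block.} \tag{14}$$

**Step 3: the initial costate.** We claim that
$$p_0(0)=o(N),\qquad p_a(0)=e_{m_a}\otimes(\Lambda_a\Xi_a)+o(N)\quad(a\ne0), \tag{15}$$
for bounded matrices $\Lambda_a$ specified below. Since $p-\hat p=O(\epsilon R)$, it suffices to prove this for $\hat p$. For the Hurwitz block, integrating (12) backward gives $P_0(0)=O(\sqrt\epsilon R)$, as required.

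For a short block, let $\Pi_a(s)$ solve $\Pi'=c_a^*c_a-\Pi g_ag_a^*\Pi$ with $\Pi(0)=0$. Put $S=T\sqrt\epsilon$. Subtract from $w_a$ the unforced solution with the same $X_a(0)$ and with $P_a(T)=0$. Applying (9) to the difference gives
$$P_a(0)=\Pi_a(S)X_a(0)+O(\sqrt\epsilon R).$$
This is (15) with $\Lambda_a=\Pi_a(S)/\min(S,1)$. These matrices lie between two fixed positive multiples of $I$, because $\Pi_a$ is increasing and bounded and $\Pi_a'(0)\succ0$.

For the long blocks put $\psi_b(s)=\tau_b^{-1}e^{-\beta s/\tau_b}$ for $s\ge0$, and
$$\phi(t)=|X_\ell(0)|+\sqrt\epsilon R+R\sum_{b\text{ long}}\psi_b(T-t).$$
If $\tau_a\le\tau_b$, then $k_a*\psi_b\le C\psi_b$ on $s\geq0$, because $\psi_b(s')\le\psi_b(s)e^{\beta|s-s'|/\tau_a}$. Otherwise $\tau_a\ge2\tau_b$ for small $\epsilon$, and $k_a*\psi_b\le C\psi_a$, because $k_a(s-s')\le\psi_a(s)e^{\beta s'/\tau_a}$.

Thus $k_a*\phi\le C\phi$ on $[0,T]$ for every long $a$. Dividing (13) by $\phi$ and absorbing the $o(1)$ term gives $|w_\ell|\le C\phi$. Now $\psi_b(T)\le C/T$ and $T/\tau_a\to\infty$, so (10) yields
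$$|P_a(0)-\Pi_aX_a(0)|\le o(1)|X_\ell(0)|+CR\,(T^{-1}+\sqrt\epsilon),$$
where $\Pi_a$ is the stabilizing Riccati solution for $H_a$. Since $\hat p_{a,j}=\tau_a^{j-m_a}\sqrt\epsilon P_{a,j}$, (14) gives (15), with $\Lambda_a$ the last block row of $\Pi_a$.

**Step 4: the eigenvalue equation.** Let $W=\int_0^\Delta e^{Z(\Delta-t)}gg^*e^{-Z^*t}dt$. Integrating (7) over $[0,\Delta]$ and using (8), (14) and $p(0)=O(N)$, we obtain
$$(I-\mu^{-1}e^{Z\Delta})\eta(0)+\mu^{-1}Wp(0)=o(N). \tag{16}$$
Changing $\hat\eta_a(0)$ by $O(N)$ changes $\Xi_a$ by $o(N)$. Since $\eta(0)-\hat\eta(0)=O(N)$, we may from now on compute $\Xi_a$ from $\eta(0)$.

Pass to a subsequence on which $\mu^{-1}$ and all $\Lambda_a$ converge. Call a block $a\neq0$ *resonant* if $\mu\to e^{i\omega_a\Delta}$. For every other block, including the Hurwitz block, (16) gives $\eta_a(0)=O(N)$. Hence $\Xi_a=o(N)$ and $p_a(0)=o(N)$ for these blocks.

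For resonant $a$, the last component of $(Wp(0))_a$ is therefore
$$e^{i\omega_a\Delta}\sum_{b\text{ resonant}}\Big(\int_0^\Delta e^{i(\omega_b-\omega_a)t}dt\Big)g_ag_b^*\Lambda_b\Xi_b+o(N).$$
Only $b=a$ contributes. For any other resonant $b$, either (11) applies or $\omega_b-\omega_a$ is a nonzero multiple of $2\pi/\Delta$.

Write $\mu=e^{i\omega_a\Delta}(1+\Delta\sigma)$, so that $\sigma\to0$. Multiply component $(a,j)$ of (16) by $\mu e^{-i\omega_a\Delta}\tau_a^{j-m_a}/\Delta$. The result is
$$(sI-A_a)\Xi_a=o(N),\qquad A_a=J_a-(e_{m_a}\otimes g_ag_a^*)\Lambda_a,$$
where $s=\tau_a\sigma$ for a long block and $s=\sigma/(\epsilon L)$ for a short block.

The limit of $A_a$ is Hurwitz. For a long block it is the optimal closed-loop matrix, and for a short block it is minus a product of two positive definite matrices. Moreover $|\mu|\ge1$ gives $\operatorname{Re}\sigma\ge-\Delta|\sigma|^2/2$, so $\operatorname{Re}s\ge-o(1)|s|$. Thus $(sI-A_a)^{-1}$ is bounded and $\Xi_a=o(N)$.

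Summing over all blocks gives $N=o(N)$, a contradiction. Lemma 1 completes the proof. ∎

### C. Proof of Theorem 2

By Lemma 1 it suffices to find an eigenvalue of $M$ outside the unit circle. The linearization of (4) does not depend on $\nu$, and
$$h(t):=ce^{Zt}g=t+2\delta\sum_{j=0}^4\operatorname{Re}(a_je^{i\omega_jt}).$$
Let $1\le T\le c_0\epsilon^{-1/4}$. Constants are independent of $\delta,c_0\in(0,1]$, $\epsilon$ and $T$. The symbol $o(\cdot)$ refers to $\epsilon\to0$ with $\delta,c_0$ fixed, uniformly in $T$. The norm $\|\cdot\|$ is the supremum on $[0,T]$.

**Step 1: every horizon excites an oscillator.** Define
$$F_j(s)=\int_0^ste^{i\omega_jt}dt=\frac{se^{i\omega_js}}{i\omega_j}+\frac{e^{i\omega_js}-1}{\omega_j^2},\qquad \Phi_j=-\operatorname{Re}\Big(a_j\int_{T-1}^TF_j(s)\,ds\Big).$$
We claim that
$$\max_{0\le j\le4}\Phi_j\ge T/16\qquad\text{for all }T\ge1. \tag{17}$$
If $T\le21$, then $\cos\omega_0t\ge1/2$ on $[0,T]$, so
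$$\Phi_0\ge\frac{T^3-(T-1)^3}{12}\ge\frac T{12}.$$
If $T\ge21$, put $T'=T-1/2$. For $1\le j\le4$,
$$\Phi_j=\int_{T-1}^T\Big(s\cos js-\frac{\sin js}{j}\Big)ds\ge T'\,\frac{\sin(j/2)}{j/2}\cos jT'-\frac54 .$$
Two of the five points $0,T',\dots,4T'$ lie within $2\pi/5$ of each other modulo $2\pi$. Hence $\cos jT'\ge\cos(2\pi/5)$ for some $1\le j\le4$. Since $\frac12\sin2\cdot\cos(2\pi/5)>1/8$, this $j$ has $\Phi_j\ge T'/8-5/4\ge T/16$.

**Step 2: estimates on optimal trajectories.** Put
$$u_0(t)=ce^{Zt}\eta(0),\qquad z=u_0+h*y,\qquad m(t)=\int_t^Th(s-t)u(s)\,ds,$$
where $*$ is the causal convolution. Let $m_0$ be defined like $m$, with $u_0$ in place of $u$. The optimality system is
$$u=\delta\dot y+z,\qquad y=\epsilon(\delta\dot u-m),\qquad u(T)=0. \tag{18}$$
With $v=y/\sqrt\epsilon$ and $\kappa=\delta\sqrt\epsilon$, it reads
$$\kappa\tfrac{d}{dt}(v\pm u)=\pm(v\pm u)-z\pm\sqrt\epsilon\,m .$$
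Integrate $v-u$ forward and $v+u$ backward, noting that they agree at $T$. With $R=\|u\|+\|v\|$ and $d=\|z\|+\sqrt\epsilon\|m\|$, this gives
$$R\le C(|v(0)|+d),\qquad |v(1)|\le C(e^{-1/\kappa}|v(0)|+d). \tag{19}$$

On $[0,T]$ we have $|h|\le CT$ and $|\dot h|\le C$. Substituting the second equation of (18) into $h*y$ and integrating by parts gives
$$\|h*y\|\le C\epsilon(TR+T^2\|m\|),\qquad \|m\|\le CT^2R. \tag{20}$$
Hence $d\le\|u_0\|+Cc_0^2R$. For small $c_0$, (19) yields
$$R\le C(|v(0)|+\|u_0\|). \tag{21}$$

Next, $u-u_0=\delta\dot y+h*y$, so integration by parts gives $\|m-m_0\|\le CT\|y\|+CT^2\|h*y\|$. Using (20) and absorbing the term in $\|m\|$, we obtain
$$\|m-m_0\|\le C\big(\sqrt\epsilon\,TR+c_0^4\|m_0\|\big). \tag{22}$$
Finally, (18) gives
$$\eta(1)-e^Z\eta(0)=\epsilon\int_0^1e^{Z(1-t)}g\,(\delta\dot u-m)\,dt=O\big(\epsilon(R+\|m\|)\big). \tag{23}$$

**Step 3: the limit of $M$.** If $y(0)=0$, then $R\le CT|\eta(0)|$. Hence
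$$|y(1)|\le C\sqrt\epsilon\,T|\eta(0)|,\qquad |\eta(1)-e^Z\eta(0)|\le C\epsilon T^3|\eta(0)|.$$
If $\eta(0)=0$, then $m_0=0$, and (20) and (22) give $\|m\|+d=o(R)$. By (19), (21) and (23),
$$|y(1)|=o(1)|y(0)|,\qquad |\eta(1)|\le C\sqrt\epsilon|y(0)|.$$
Therefore $M\to\operatorname{diag}(0,e^Z)$ in the coordinates $(y,\eta)$.

**Step 4: an unstable eigenvalue.** Choose $j$ according to (17). Let $e_j$ and $l_j$ be right and left eigenvectors of $Z$ at $i\omega_j$, normalized by $ce_j=l_je_j=1$. Then $l_jg=\delta a_j$. The number $e^{i\omega_j}$ is a simple eigenvalue of $\operatorname{diag}(0,e^Z)$. Hence $M$ has an eigenvalue $\mu\to e^{i\omega_j}$ with a left eigenvector $l\to(0,l_j)$.

Take the initial state $x=(y(0),e_j)$ with
$$y(0)=\frac{M_{12}e_j}{e^{i\omega_j}-M_{11}},$$
so that $y(1)=e^{i\omega_j}y(0)$. Here $u_0=e^{i\omega_jt}$. Applied to $(0,e_j)$, (21) gives $|M_{12}e_j|\le C\sqrt\epsilon$. Applied to $x$, it then gives $R\le C$. Moreover
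$$m_0(t)=e^{i\omega_jt}\big(F_j(T-t)+O(\delta T)\big)=O(T).$$

By (22) and (23), the vector $(M-e^{i\omega_j})x$ has zero first component and norm $O(\epsilon T)$, and
$$(0,l_j)(M-e^{i\omega_j})x=-\epsilon\delta a_je^{i\omega_j}\Big(\int_{T-1}^TF_j(s)\,ds+O\big(T(\delta+c_0^4+\sqrt\epsilon)\big)\Big).$$
Now $(\mu-e^{i\omega_j})\,lx=l(M-e^{i\omega_j})x$ and $lx\to1$. Consequently
$$|\mu|\ge\operatorname{Re}(\mu e^{-i\omega_j})\ge1+\epsilon\delta T\Big(\frac1{16}-C(\delta+c_0^4)-o(1)\Big).$$
Choosing $\delta$ and $c_0$ small, and then $\bar\epsilon$ small, gives $|\mu|>1$. ∎

### D. Proof of Lemma 2

The functions $U''$, $U'/\theta$ and $2U/\theta^2$ take values in $[K-1,K+1]$. Let $\varphi$ be the inverse of $\theta\mapsto\operatorname{sgn}(\theta)\sqrt{2U(\theta)}$. It is smooth, and $\varphi'$ lies between positive constants.

For $\eta\ne0$ introduce coordinates by $\theta=\varphi(\rho\cos\alpha)$ and $\dot\theta=-\rho\sin\alpha$. Then $\rho=\sqrt{2E}$ is conserved and comparable to $|\eta|$, and $\dot\alpha=1/\varphi'(\rho\cos\alpha)$. Thus
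$$S=\int_{\alpha(0)}^{\alpha(S)}\varphi'\,d\alpha,\qquad Q_S=\int_{\alpha(0)}^{\alpha(S)}\varphi^2\varphi'\,d\alpha .$$
Let $w=2U/U'$. At $\theta=\varphi(s)$ we have $w=s\varphi'$ and $w'-1=s\varphi''/\varphi'$. Differentiate both integrals with $S$ fixed and eliminate the variation of $\alpha(S)$. This gives $\partial Q_S/\partial\alpha(0)=O(\rho^2)$ and
$$\rho\frac{\partial Q_S}{\partial\rho}=\int_0^S\Big(2\theta w+\big(\theta^2-\theta(S)^2\big)(w'-1)\Big)dt. \tag{24}$$

The integrand is $O(\rho^2)$ and is periodic in $t$ with uniformly bounded period. If $I$ denotes its mean, it follows that
$$\frac{\partial Q_S}{\partial\dot\theta}=\frac{SI}{\rho^2}\,\dot\theta+O(\rho).$$
The mean of $\theta^2$ is comparable to $\rho^2$, so it remains to bound $I$ below by a positive multiple of that mean.

Let $a=\varphi(\rho)$ be the amplitude. Since $I$ is affine in $\theta(S)^2\in[0,a^2]$, it suffices to check the two endpoints. Write $\operatorname{sinc}\theta=\sin\theta/\theta$.

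*The endpoint $\theta(S)^2=0$.* The integrand is $\theta^2(1-k(n-2))$, where
$$k=\frac{2U}{\theta U'}=\frac{K-\operatorname{sinc}^2(\theta/2)}{K-\operatorname{sinc}\theta},\qquad n=\frac{\theta U''}{U'}=\frac{K-\cos\theta}{K-\operatorname{sinc}\theta}.$$
For $|\theta|\le2\pi$ we have $0<k\le1$, since
$$\operatorname{sinc}\theta=\operatorname{sinc}(\theta/2)\cos(\theta/2)\le\operatorname{sinc}^2(\theta/2).$$
The Cusa–Huygens inequality $3\operatorname{sinc}\theta\le2+\cos\theta$ holds for all $\theta$, because $\theta-3\sin\theta/(2+\cos\theta)$ has derivative $(1-\cos\theta)^2/(2+\cos\theta)^2$. It gives $3-n\ge2(K-1)/(K+1)$. Hence $1-k(n-2)\ge\min(1,3-n)$ is bounded away from zero on this range.

For $|\theta|\ge2\pi$ we have $\operatorname{sinc}\theta\le1/6$. Thus $k\le6/5$ and $n\le12/5$, which gives $1-k(n-2)>1/2$.

*The endpoint $\theta(S)^2=a^2$.* Put
$$\bar k=\frac{\dot\theta^2}{a^2-\theta^2}=\frac{2(U(a)-U(\theta))}{a^2-\theta^2}.$$
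This is a weighted average of $K-\operatorname{sinc}s$ over $|\theta|\le s\le a$. The function $(w-\theta)\dot\theta/\bar k$ is smooth and periodic in $t$. Adding its derivative to the integrand of (24) leaves the mean unchanged and produces
$$\frac{\theta^2}{\bar k}\Big(2\bar k-\operatorname{sinc}^2(\theta/2)+\operatorname{sinc}\theta\Big).$$
For $s\ge|\theta|$ we have $\operatorname{sinc}s\le\max(\operatorname{sinc}\theta,1/6)$. Also $0\le1-\operatorname{sinc}\theta\le4/3$. Therefore
$$2\bar k\ge2(K-1)+\min\big(2(1-\operatorname{sinc}\theta),5/3\big)\ge2(K-1)+1-\operatorname{sinc}\theta .$$
The new integrand is thus at least $2\theta^2(K-1)/(K+1)$. ∎

### E. Proof of Theorem 3

Fix $T>\Delta$. Constants may depend on $K$, $\Delta$ and $T$. All estimates are uniform in the initial state $x_0=(\xi_0,\eta_0)$ and in the choice of minimizer. Put
$$|x_0|_\epsilon=|\eta_0|+|\xi_0|/\epsilon,\qquad n=|\eta_0|+|\xi_0|/\sqrt\epsilon\le|x_0|_\epsilon .$$
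The optimality conditions include $y+\epsilon(\ddot u+Ku+K\lambda)=0$, where
$$\ddot\lambda+U''(\theta)\lambda=-Ku,\qquad\lambda(T)=\dot\lambda(T)=0 .$$
Using (5), the first condition becomes
$$y+\epsilon(y^{(4)}+2K\ddot y)=\epsilon f,\qquad f=K(\sin\theta-\lambda). \tag{25}$$
Let $\theta^0$ solve the zero dynamics from $\eta_0$. Define $\lambda^0$ and $f^0$ in the same way as $\lambda$ and $f$, with $(\theta,u)$ replaced by $(\theta^0,-K\theta^0)$. We first prove that, as $\epsilon\to0$,
$$|\xi(\Delta)|\le C\epsilon|\eta_0|+o(\epsilon)|x_0|_\epsilon,\qquad \int_0^\Delta|y-\epsilon f^0|\,dt=o(\epsilon)|x_0|_\epsilon . \tag{26}$$

**Step 1: boundary layers.** The trajectory with $\ddot y=0$ costs at most $C\epsilon n^2$. By optimality and Gronwall's inequality,
$$\|y\|_{L^2}+\|\theta-\theta^0\|_{C^1}\le C\sqrt\epsilon\,n,\qquad \|u\|_{L^2}+\|\ddot y\|_{L^2}+\|f\|_{C^1}\le Cn .$$
Let $\kappa=\epsilon^{1/4}$. The characteristic roots of (25), multiplied by $\kappa$, converge to the fourth roots of $-1$. Its Green's function $\Gamma$ on $\mathbb R$ therefore satisfies $\int\Gamma=1$ and
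$$|\Gamma^{(j)}(t)|\le C\kappa^{-1-j}e^{-|t|/(2\kappa)},\qquad j=0,1.$$
Extend $f$ continuously by constants and put $y_p=\epsilon\Gamma*f$. Then
$$|y_p-\epsilon f|\le C\epsilon\kappa n,\qquad|\dot y_p|\le C\epsilon n,\qquad|\ddot y_p|\le C\epsilon n/\kappa .$$

Write $y-y_p=y_{\rm in}+y_{\rm out}$, where each term combines the two exponentials that decay away from one endpoint. The Gram matrix of the four exponentials, normalized in $L^2(0,T)$, has a nonsingular limit. The bound on $\|\ddot y\|_{L^2}$ thus gives, for $j\le2$,
$$|y_{\rm in}^{(j)}|\le Cn\kappa^{-1/2}e^{-t/(2\kappa)},\qquad |y_{\rm out}^{(j)}|\le Cn\kappa^{-1/2}e^{-(T-t)/(2\kappa)} .$$
Consequently $\|\ddot y\|_{L^1}=o(n)$, and $y_{\rm out}$ and $\dot y_{\rm out}$ are $o(\epsilon n)$ on $[0,\Delta]$. The initial conditions now give
$$|y_{\rm in}|+\kappa|\dot y_{\rm in}|\le C\epsilon|x_0|_\epsilon\, e^{-t/(2\kappa)}.$$
Since $n\le|\eta_0|+\sqrt\epsilon|x_0|_\epsilon$, this proves (26) with $f$ in place of $f^0$.

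**Step 2: convergence at all amplitudes.** It remains to show that $e=\lambda-\lambda^0$ is $o(n)$ uniformly on $[0,T]$. It has zero terminal data and satisfies
$$\ddot e+U''(\theta)e=-K(u+K\theta^0)+(\cos\theta-\cos\theta^0)\lambda^0 .$$
By Step 1, $u+K\theta^0=\ddot y+Ky-K(\theta-\theta^0)$ is $o(n)$ in $L^1$. Also $\|\lambda^0\|_{C^1}\le C|\eta_0|$. Integration by parts and Gronwall's inequality give
$$\|e\|_\infty\le o(n)+C|\eta_0|d,\qquad d=\sup_t\Big|\int_t^T(\cos\theta-\cos\theta^0)\,ds\Big| .$$

Suppose that $|\eta_0|d/n$ stays bounded away from zero along a sequence with $\epsilon\to0$. Then so does $d$. Since $d\le2T$, we also have $n=O(|\eta_0|)$, and hence $\|\theta-\theta^0\|_{C^1}=o(|\eta_0|)$.

If $|\eta_0|$ is bounded along a subsequence, this gives $d\to0$, a contradiction. Otherwise $|\eta_0|\to\infty$, and along a subsequence both $\theta/|\eta_0|$ and $\theta^0/|\eta_0|$ converge in $C^1$ to a nonzero sinusoid $\psi$. On a closed interval where $\dot\psi\ne0$, integration by parts gives
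$$\int\cos\theta\,dt=\int\frac{\frac{d}{dt}\sin\theta}{|\eta_0|\dot\psi}\,dt+o(1)\to0,$$
uniformly over subintervals. The same holds for $\theta^0$. Finitely many such intervals cover $[0,T]$ up to arbitrarily small measure, so again $d\to0$. This proves (26).

**Step 3: a Lyapunov function.** The adjoint equation identifies
$$\lambda^0(t)=\frac{K^2}{2}\frac{\partial Q_{T-t}}{\partial\dot\theta}\big(\theta^0(t),\dot\theta^0(t)\big).$$
The phase $\alpha$ of Appendix D advances at a rate between positive constants. Hence $\int_0^\Delta(\dot\theta^0)^2dt$ is at least a positive multiple of $|\eta_0|^2$. Lemma 2 therefore gives constants $C_1,C_2>0$, independent of $T$, such that
$$K\int_0^\Delta\dot\theta^0f^0\,dt\le\big(C_1-C_2(T-\Delta)\big)|\eta_0|^2 .$$
Let $T\ge\bar T:=\Delta+(C_1+1)/C_2$. Since $\dot E=K\dot\theta y$, (26) and the bound on $\theta-\theta^0$ yield
$$E(\eta(\Delta))-E(\eta_0)\le-\epsilon|\eta_0|^2+o(\epsilon)|x_0|_\epsilon^2 .$$

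Put $V(x)=E(\eta)+\gamma|\xi|^2/\epsilon$ with $\gamma>0$. Using (26) once more,
$$V(x(\Delta))-V(x_0)\le-\epsilon\Big((1-C\gamma)|\eta_0|^2+\gamma\frac{|\xi_0|^2}{\epsilon^2}\Big)+o(\epsilon)|x_0|_\epsilon^2 .$$
Choose $\gamma$ small and then $\bar\epsilon$ small. The right side is then at most a negative multiple of $\epsilon|x_0|_\epsilon^2$.

For each fixed $\epsilon$, the function $V$ is comparable to $|x|^2$, so the sampled state decays exponentially from every initial condition. Lemma 1 bounds the state between samples. ∎

## References

[1] T. Westenbroek, A. Siththaranjan, M. Sarwari, C. J. Tomlin, and S. Sastry, "On the computational consequences of cost function design in nonlinear optimal control," arXiv:2204.01986, 2022.

[2] G. Grimm, M. J. Messina, S. E. Tuna, and A. R. Teel, "Model predictive control: For want of a local control Lyapunov function, all is not lost," *IEEE Trans. Autom. Control*, vol. 50, 2005.

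[3] J. Köhler, M. N. Zeilinger, and L. Grüne, "Stability and performance analysis of NMPC: Detectable stage costs and general terminal costs," arXiv:2110.11021.

[4] J. Köhler, M. A. Müller, and F. Allgöwer, "Constrained nonlinear output regulation using model predictive control," arXiv:2005.12413.

[5] A. Couthures, G. Bianchin, and J. M. Hendrickx, "Performance estimation reveals worst-case limitations of finite-horizon LQR," arXiv:2612.24277, 2026.

[6] A. Jameson and R. E. O'Malley, "Cheap control of the time-invariant regulator," *Appl. Math. Optim.*, vol. 1, 1975.

[7] B. A. Francis, "The optimal linear-quadratic time-invariant regulator with cheap control," *IEEE Trans. Autom. Control*, vol. 24, 1979.

[8] M. M. Seron, J. H. Braslavsky, P. V. Kokotović, and D. Q. Mayne, "Feedback limitations in nonlinear systems: From Bode integrals to cheap control," *IEEE Trans. Autom. Control*, vol. 44, 1999.

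[9] R. R. Wilde and P. V. Kokotović, "A dichotomy in linear control theory," *IEEE Trans. Autom. Control*, vol. 17, 1972.

[10] Z. Lin, *Low Gain Feedback*. Springer, 1999.

[11] C. I. Byrnes, A. Isidori, and J. C. Willems, "Passivity, feedback equivalence, and the global stabilization of minimum phase nonlinear systems," *IEEE Trans. Autom. Control*, vol. 36, 1991.
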